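# Time versus accuracy in the minimization of polynomials of arbitrary degree over the simplex

Claude

*Autonomous unpublished manuscript*

**Abstract**

De Klerk, Laurent and Parrilo gave a polynomial time approximation scheme (PTAS) for minimizing a form of fixed degree $d$ over the standard simplex. We study the problem when the degree is part of the input. For every $k\ge d$, searching the rational points with denominator at most $k$ gives relative accuracy $1-1/\cosh(3\sqrt{d^3/k})$, and Pólya's linear bound of degree $k$ has relative error at most $\sinh^2\sqrt{d^3/k}$.

Our main results show that these simple methods are essentially optimal. Unconditionally, the semidefinite bound of degree $k$ can have relative error at least $\sinh^2(c\sqrt{d^3/k})$, where $c>0$ is an absolute constant. Under the Almost-Exponential Time Hypothesis for 3SAT, and for $d\le k^{1-\gamma}$ with fixed $\gamma>0$, no algorithm reaches the accuracy of the grid in time $2^{k^{1-\gamma}}$ times a polynomial in the input size.

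For forms given by their full coefficient list, of size $L$, we obtain an approximation scheme with running time $L^{O((\log L)^2)}$. Under the same hypothesis the exponent 2 cannot be lowered, so there is no PTAS. In contrast, the $d$th root of the supremum norm has a PTAS with no restriction on the degree.

*MSC:* 90C22; 90C26; 68Q17

*Keywords:* Polynomial optimization; Standard simplex; Pólya's theorem; Sum of squares; Hardness of approximation

## 1. Introduction

### 1.1. The problem and its input size

Let $p(x)=\sum_\nu p_\nu x^\nu$ be a form of degree $d\ge2$ in $n\ge2$ variables, and let $\Delta=\{x\in\mathbb R^n_+:\sum_ix_i=1\}$. Write

$$p_{\min}:=\min_{\Delta}p,\qquad p_{\max}:=\max_\Delta p,\qquad R(p):=p_{\max}-p_{\min},\qquad \|p\|:=\max_\Delta|p|.$$

Every polynomial of degree at most $d$ agrees on $\Delta$ with a form of degree $d$, so it suffices to treat forms.

A number $\psi$ is an *$\varepsilon$-approximation* of $p_{\min}$ if $|\psi-p_{\min}|\le\varepsilon R(p)$. It is *implementable* if it comes with a point $x\in\Delta$ such that $\psi=p(x)$.

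For each fixed $d$, De Klerk, Laurent and Parrilo [8] compute implementable $\varepsilon$-approximations in polynomial time. The exponent in their time bound grows faster than $d^d$, whereas a form has only

$$N:=\binom{n+d-1}{d}\le n^d$$

coefficients. This leaves open whether the degree has to be fixed at all, and whether the stronger semidefinite bounds discussed in [8, Section 3.5] do better. We address both questions.

In all complexity statements, $p$ is given by the list of all its $N$ rational coefficients, and $L\ge N$ is the bit size of this list. This is the encoding most favourable to an algorithm.

### 1.2. Grid, linear and semidefinite bounds

Let $\Delta(k):=\{x\in\Delta:kx\in\mathbb Z^n\}$. We use the union of the first $k$ grids and the resulting upper bound for $p_{\min}$:

$$\Delta[k]:=\Delta(1)\cup\dots\cup\Delta(k),\qquad p_{\Delta[k]}:=\min_{x\in\Delta[k]}p(x).$$

For $r\ge0$ and $k=r+d$, consider the form

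$$F_\lambda(x):=\Big(\sum_ix_i\Big)^r\Big(p(x)-\lambda\Big(\sum_ix_i\Big)^d\Big)$$

of degree $k$. The *Pólya bound* $p^{(r)}_{\min}$ is the largest $\lambda$ for which $F_\lambda$ has nonnegative coefficients. The *semidefinite bound* $p^{(r)}_{\min,sos}$ is the largest $\lambda$ for which $F_\lambda(x_1^2,\dots,x_n^2)$ is a sum of squares. Thus

$$p^{(r)}_{\min}\le p^{(r)}_{\min,sos}\le p_{\min}\le p_{\Delta[k]}.$$

Bomze and De Klerk [5] showed that the grid and Pólya bounds have relative error $O(1/k)$ when $d=2$. Nesterov [19] gave a probabilistic proof for the grid. For general $d$, put $w:=\prod_{j<d}(1-j/k)$. The estimates of [8], which build on Powers and Reznick [20], are

$$\min_{\Delta(k)}p-p_{\min}\le(1-w)\binom{2d-1}{d}d^dR(p),\qquad p_{\min}-p^{(r)}_{\min}\le\Big(\frac1w-1\Big)\binom{2d-1}{d}d^dR(p).\tag{1.1}$$

The same factor appears in the alternative analysis of [9]. Rates of order $1/k^2$ are known for the grid [10] and for semidefinite bounds [22], with constants that depend on $p$ or on $n$. The recent framework of [4] concerns fixed degree.

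### 1.3. Known limits on approximation

Let $G$ be a graph with adjacency matrix $A$ and stability number $\alpha(G)$. The Motzkin–Straus identity [18]

$$\min_{x\in\Delta}x^T(I+A)x=1/\alpha(G)\tag{1.2}$$

shows that high accuracy is expensive. It says nothing about the cost of high degree.

For the sphere, quasi-polynomial lower bounds follow from reductions based on the birthday paradox [3,14]; see also [1]. These reductions turn a 3SAT formula with $v$ clauses into an instance of size $2^{v^{1/2+o(1)}}$. They can therefore give lower bounds up to $L^{(\log L)^{1-o(1)}}$. We will obtain instances of size $2^{v^{1/3+o(1)}}$.

Our conditional results use the following weakening of the Exponential Time Hypothesis. It is proposed in the 2026 revision of [17, Hypothesis 3 and Lemma 4], which reports that the original hypothesis has been refuted.

**Hypothesis (Almost-ETH).** For every $\gamma>0$, no algorithm decides the satisfiability of 3SAT formulas with $v$ clauses in time $O(2^{v^{1-\gamma}})$.

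### 1.4. Main results

We first state what the simple methods achieve. Set

$$\varepsilon(d,k):=1-\frac1{\cosh\big(3\sqrt{d^3/k}\big)}.$$

This is of order $d^3/k$ for $k\ge d^3$. For $k\le d^3$ it equals $1-\exp(-\Theta(\sqrt{d^3/k}))$.

**Theorem 1.1.** *Let $p$ be a form of degree $d$, let $r\ge0$ and let $k=r+d$. Then*

$$p_{\min}-p^{(r)}_{\min}\le\sinh^2\Big(\sqrt{d^3/k}\Big)\,R(p),\tag{1.3}$$

$$\|p\|\le\cosh\Big(3\sqrt{d^3/k}\Big)\max_{\Delta[k]}|p|,\tag{1.4}$$

$$p_{\Delta[k]}-p_{\min}\le\varepsilon(d,k)\,R(p).\tag{1.5}$$

For $k\ge d^3$, the order $d^3/k$ in (1.5) is essentially Zhandry's small-range lemma [23] from quantum query complexity, read on the simplex, and we claim no novelty for that rate. The theorem is stated for all $k\ge d$ because the lower bounds below match it also when $k$ is much smaller than $d^3$.

Our first main result is unconditional. In the worst case, passing from Pólya's bound to the semidefinite bound saves at most a constant factor in $k$.

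**Theorem 1.2.** *There are absolute constants $c,C>0$ with the following property. For all $d\ge2$ and $r\ge0$, with $k=r+d$, there is a form $p$ of degree $d$ in at most $Ck$ variables such that $R(p)>0$ and*

$$p_{\min}-p^{(r)}_{\min,sos}\ge\sinh^2\Big(c\sqrt{d^3/k}\Big)\,R(p).$$

The second main result concerns all algorithms. For comparison, in $k$ variables the set $\Delta[k]$ has at most $4^k$ points.

**Theorem 1.3.** *Assume Almost-ETH. Let $0<\gamma<1$, and let $d(k)$ be computable in time polynomial in $k$, with $2\le d(k)\le k^{1-\gamma}$ for large $k$. Then no algorithm computes an $\varepsilon(d(k),k)$-approximation of $p_{\min}$, for all forms of degree $d(k)$ in $k$ variables, in time $2^{k^{1-\gamma}}L^{O(1)}$. This holds even if the approximation need not be implementable.*

In terms of the input size alone, we obtain the following.

**Theorem 1.4.** *Let the degree be part of the input, and let $0<\varepsilon,\delta<1$.*

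1. *An implementable $\varepsilon$-approximation of $p_{\min}$ can be computed in time $L^{O((\log L)^2/\varepsilon)}$.*
2. *The number $\|p\|^{1/d}$ can be approximated within a factor $e^\delta$ in time $L^{O(1/\delta^2)}$.*

*Under Almost-ETH, the following also hold for every fixed $0<\gamma<1$.*

3. *For no fixed $\varepsilon<1$ can an $\varepsilon$-approximation of $p_{\min}$ be computed in time $L^{O((\log L)^{2-\gamma})}$. In particular, there is no PTAS.*
4. *No algorithm that takes $\delta$ as part of its input performs the task in 2 in time $L^{O(1/\delta^{2-\gamma})}$.*

All the lower bounds come from a counterpart of (1.2) in degree $d$. The quadratic form in (1.2) separates stability numbers of order $K$ by a relative gap of order $1/K$. In degree $d$ we obtain a gap of order $d^3/K$, which grows exponentially once $d^3$ exceeds $K$.

**Theorem 1.5.** *Let $G$ be a graph on $n$ vertices, and let $d\ge2$ and $K\ge2^{11}d$ be integers. In time $n^{O(d)}(\log K)^{O(1)}$ one can compute a form $p$ of degree $d$ in $n$ variables, with $p_{\max}=0$, and a rational number $\theta$ depending only on $d$ and $K$, such that*

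$$\sqrt\theta\ge\cosh\Big(\tfrac18\sqrt{d^3/K}\Big)\tag{1.6}$$

*and*

$$\alpha(G)\ge K\ \Longrightarrow\ p_{\min}\le-\theta,\qquad\qquad \alpha(G)\le2^{-11}K\ \Longrightarrow\ p_{\min}\ge-\sqrt\theta.\tag{1.7}$$

The construction is modelled on the quantum collision algorithm of Brassard, Høyer and Tapp [7], which draws a sample and then runs Grover's search for an element colliding with it. Here a Chebyshev polynomial takes the place of the search, and adjacency in $G$ takes the place of equality. No quantum computation is used in the proofs.

## 2. Upper and lower bounds on the simplex: Proofs

### 2.1. Estimating the Pólya bound by a rational extremal problem

The following is a classical Chebyshev–Markov inequality for rational functions with prescribed poles (see [6] for this theory). We include the short proof.

**Lemma 2.1.** *Let $U(t)=P(t)/\prod_{j=1}^{d-1}(1-jt)$, where $P$ is a real polynomial of degree at most $d-1$. If $|U|\le1$ on $(-\infty,0]$, then for $0<t<1/(d-1)$,*

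$$|U(t)|\le\cosh\Big(2\sum_{j=1}^{d-1}\operatorname{artanh}\sqrt{jt}\Big).$$

**Proof.** Define $M$ by

$$M(z^2)=\frac12\prod_{j=1}^{d-1}\frac{1+\sqrt j\,z}{1-\sqrt j\,z}+\frac12\prod_{j=1}^{d-1}\frac{1-\sqrt j\,z}{1+\sqrt j\,z}.$$

Then $M$ is a rational function of the same shape as $U$, and $M(t)$ is the claimed bound. For $y\ge0$,

$$M(-y^2)=\cos\Big(2\sum_{j=1}^{d-1}\arctan(\sqrt j\,y)\Big).$$

The argument of the cosine increases from $0$ and tends to $(d-1)\pi$.

Suppose that $|U(t_0)|>M(t_0)$ for some $0<t_0<1/(d-1)$, and put $\lambda=M(t_0)/U(t_0)$. Since $|\lambda|<1$, the function $M-\lambda U$ changes sign at least $d-1$ times on the negative axis. It also vanishes at $t_0$. Its numerator is thus a nonzero polynomial of degree at most $d-1$ with $d$ zeros, a contradiction. □

**Proof of (1.3).** For $x\in\Delta$ put

$$U_x(t):=\frac{\sum_\nu p_\nu\prod_{i=1}^n\prod_{j=0}^{\nu_i-1}(x_i-jt)}{\prod_{j=1}^{d-1}(1-jt)}.$$

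The numerator has degree at most $d-1$ in $t$. Comparing coefficients in $F_\lambda$ gives, as in [8, (2.4)],

$$p^{(r)}_{\min}=\min_{x\in\Delta(k)}U_x(1/k).\tag{2.1}$$

Negative values of $t$ have a probabilistic meaning, familiar from Pólya's urn. For $a>0$, let $Z$ have the Dirichlet distribution with parameters $ax_i$, where $Z_i=0$ if $x_i=0$. Its moments of degree $d$ are

$$\mathbb E Z^\nu=\frac{\prod_i\prod_{j=0}^{\nu_i-1}(ax_i+j)}{\prod_{j=0}^{d-1}(a+j)}.$$

Hence $U_x(-1/a)=\mathbb E\,p(Z)$, and $U_x$ maps $(-\infty,0]$ into $[p_{\min},p_{\max}]$.

If $R(p)=0$, then $U_x$ is constant and we are done. Otherwise apply Lemma 2.1 to $(2U_x-p_{\max}-p_{\min})/R(p)$ at $t=1/k$. By (2.1) and the identity $\cosh 2z-1=2\sinh^2z$,

$$p_{\min}-p^{(r)}_{\min}\le\sinh^2\Big(\sum_{j=1}^{d-1}\operatorname{artanh}\sqrt{j/k}\Big)R(p).\tag{2.2}$$

The function $\operatorname{artanh}$ is convex and increasing on $[0,1)$ and vanishes at $0$. Therefore the sum in (2.2) is at most

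$$\sqrt{\frac dk}\,\sum_{j=1}^{d-1}\operatorname{artanh}\sqrt{\frac jd}\ \le\ \sqrt{\frac{d^3}k}\int_0^1\operatorname{artanh}\sqrt z\,dz=\sqrt{\frac{d^3}k}.\qquad\square$$

For $d=2$, the right-hand side of (2.2) is exactly the bound $R(p)/(r+1)$ of [5].

### 2.2. Estimating the grid bound by extrapolation

We extrapolate from reciprocals of integers to zero. Zhandry [23] does this with integers of order $d^3/j^2$. Shifting the nodes lets us treat every $k\ge d$.

**Lemma 2.2.** *If $g$ is a polynomial of degree at most $d-1$ and $k\ge d$, then*

$$|g(0)|\le\cosh\Big(3\sqrt{d^3/k}\Big)\max_{1\le j\le k}|g(1/j)|.$$

**Proof.** For distinct positive integers $k_0,\dots,k_{d-1}$, Lagrange interpolation gives

$$g(0)=\sum_jw_j\,g(1/k_j),\qquad w_j=\prod_{i\ne j}\frac1{1-k_i/k_j}.$$

We must choose the $k_j\le k$ so that $\sum_j|w_j|$ is small.

If $k<2d$, take the integers $1,\dots,d$. Since $d\ge2$,

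$$\sum_j|w_j|=\sum_{j=1}^d\binom dj\frac{j^d}{d!}\le(2e)^d\le\cosh(3d/\sqrt2)\le\cosh\Big(3\sqrt{d^3/k}\Big).$$

Now let $k\ge2d$. Put $\rho=\sqrt{d^3/(3(k-d))}$ and $a_j=\rho^2+j^2$. Define

$$k_{d-1}=1,\qquad k_j=\lceil k_{j+1}a_{j+1}/a_j\rceil\quad(0\le j<d-1).$$

These integers decrease strictly with $j$. Since $k_ja_j\le k_{j+1}a_{j+1}+a_j$, we have

$$k_0\le\frac1{a_0}\sum_{j=0}^{d-1}a_j\le d+\frac{d^3}{3\rho^2}=k.$$

By construction, $k_i/k_j\ge a_j/a_i>1$ for $i<j$, and $k_i/k_j\le a_j/a_i<1$ for $i>j$. It follows that

$$|w_j|\le\prod_{0\le i<d,\ i\ne j}\frac{a_i}{|a_i-a_j|}\le\prod_{i\ge0,\ i\ne j}\frac{\rho^2+i^2}{|i^2-j^2|},$$

because the added factors exceed $1$.

Euler's product for the sine gives

$$\prod_{i\ge1}\Big(1+\frac{\rho^2}{i^2}\Big)=\frac{\sinh\pi\rho}{\pi\rho},\qquad \prod_{i\ge1,\ i\ne j}\Big|1-\frac{j^2}{i^2}\Big|=\frac12\quad(j\ge1).$$

Using these and the partial fraction expansion of $\coth$, we obtain

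$$\sum_j|w_j|\le\frac{\sinh\pi\rho}{\pi\rho}\Big(1+\sum_{j\ge1}\frac{2\rho^2}{\rho^2+j^2}\Big)=\cosh\pi\rho.$$

Finally, $\pi\rho\le\pi\sqrt{2d^3/(3k)}\le3\sqrt{d^3/k}$. □

**Proof of (1.4) and (1.5).** Fix $x\in\Delta$. As in [19], draw independent indices $\zeta_1,\zeta_2,\dots$ with distribution $x$, and put

$$X_j:=\frac1j(e_{\zeta_1}+\dots+e_{\zeta_j})\in\Delta(j).$$

The expectation $\mathbb E\,p(X_j)$ is a polynomial in $1/j$, a fact that also underlies [2,9,23]. Indeed, let $\hat p$ be the symmetric multilinear form with $\hat p(y,\dots,y)=p(y)$. Then

$$\mathbb E\,p(X_j)=j^{-d}\sum_{f:\{1,\dots,d\}\to\{1,\dots,j\}}\mathbb E\,\hat p\big(e_{\zeta_{f(1)}},\dots,e_{\zeta_{f(d)}}\big).$$

Each summand depends only on the partition of $\{1,\dots,d\}$ into the fibres of $f$. With $t=1/j$, a partition with $b$ blocks has total weight $t^{d-b}\prod_{i=1}^{b-1}(1-it)$. At $t=0$ only the partition into singletons remains, and it contributes $p(x)$.

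Thus $\mathbb E\,p(X_j)=g(1/j)$, where $\deg g\le d-1$ and $g(0)=p(x)$. Lemma 2.2 gives (1.4).

Let $R'$ be the length and $\mu$ the midpoint of the smallest interval containing $p(\Delta[k])$. Applying (1.4) to $p-\mu(\sum_ix_i)^d$ gives $R'\ge(1-\varepsilon(d,k))R(p)$. Since $p_{\Delta[k]}-p_{\min}\le R(p)-R'$, inequality (1.5) follows. □

### 2.3. A Motzkin–Straus form of degree $d$

In this section we prove Theorem 1.5. For a tuple $S=(i_1,\dots,i_s)$ of vertices, let $\Gamma(S)$ be the set of vertices equal or adjacent to a member of $S$. Write $x^S:=x_{i_1}\cdots x_{i_s}$ and $x(A):=\sum_{i\in A}x_i$.

If $x$ is uniform on a large stable set, a random tuple has a light neighbourhood. The next lemma shows that this is very unlikely, for every $x$, when $\alpha(G)$ is small.

**Lemma 2.3.** *Let $x\in\Delta$ and $\tau>0$, and let $S$ consist of $s$ independent vertices with distribution $x$. Then*

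$$\Pr\big[x(\Gamma(S))\le\tau\big]\le\Big(4\tau+\frac{8\tau\,\alpha(G)}s\Big)^{s/2}.$$

**Proof.** Let $C_j$ be the set of vertices equal or adjacent to one of the first $j$ members of $S$, with $C_0=\emptyset$. Put $\eta=2\tau/s$. Call step $j$ *slow* if

$$x(C_{j-1})\le\tau\quad\text{and}\quad x(C_j\setminus C_{j-1})\le\eta.$$

Fix the first $j-1$ vertices and suppose that $x(C_{j-1})\le\tau$. Let

$$A:=\{i\notin C_{j-1}:\ x(\Gamma(i)\setminus C_{j-1})\le\eta\}.$$

Take an inclusion-maximal stable subset $I$ of $A$. The sets $\Gamma(i)\setminus C_{j-1}$ with $i\in I$ cover $A$, so $x(A)\le\eta\,\alpha(G)$. Step $j$ can be slow only if the $j$th vertex lies in $C_{j-1}\cup A$. Hence, whatever the history, step $j$ is slow with conditional probability at most

$$q:=\tau+\eta\,\alpha(G).$$

If $x(C_s)\le\tau$, then fewer than $s/2$ steps add mass greater than $\eta$, so at least $\lceil s/2\rceil$ steps are slow. We may assume that $q\le1$. A union bound over the positions of the slow steps bounds the probability by $2^sq^{s/2}=(4q)^{s/2}$. □

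**Proof of Theorem 1.5.** Let $m$ be the largest odd integer not exceeding $d/2$, and put

$$s:=d-m,\qquad\tau:=2s/K.$$

Then $d/5\le m\le s$, $s\ge d/2$ and $\tau\le2^{-10}$.

*Step (1): The form.* Let $T_m$ be the Chebyshev polynomial of degree $m$, and set

$$\phi(t):=\frac12\Big(1+T_m\Big(\frac{1+\tau-2t}{1-\tau}\Big)\Big).$$

On $[\tau,1]$ we have $0\le\phi\le1$, and $\phi(1)=0$ because $m$ is odd. On $[0,\tau]$,

$$\phi(t)=\cosh^2\Big(m\operatorname{arsinh}\sqrt{\frac{\tau-t}{1-\tau}}\Big),\tag{2.3}$$

which decreases with $t$.

Let $p$ be the form of degree $s+m=d$ that agrees on $\Delta$ with

$$-\sum_{S\in\{1,\dots,n\}^s}x^S\,\phi\big(x(\Gamma(S))\big).\tag{2.4}$$

Its coefficients can be found in the stated time by expanding (2.4) and homogenizing with powers of $\sum_ix_i$. For $x\in\Delta$ we have

$$-p(x)=\mathbb E\,\phi\big(x(\Gamma(S))\big),$$

with $S$ as in Lemma 2.3. Thus $p\le0$ on $\Delta$, and $p(e_i)=-\phi(1)=0$. So $p_{\max}=0$.

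Define

$$u:=m\operatorname{arsinh}\sqrt{\frac{\tau/2}{1-\tau}},\qquad\theta:=\phi(s/K)=\cosh^2u.$$

We have

$$\operatorname{arsinh}\sqrt{\frac{\tau/2}{1-\tau}}\ge\operatorname{arsinh}\sqrt{\frac{\tau/2}{1-\tau/2}}=\operatorname{artanh}\sqrt{\tau/2}\ge\sqrt{s/K}.$$

Together with $\operatorname{arsinh}z\le z$, this gives

$$\tfrac18\sqrt{d^3/K}\le m\sqrt{s/K}\le u\le m\sqrt\tau\le s/32.\tag{2.5}$$

In particular, (1.6) holds.

*Step (2): A large stable set.* Let $x$ be uniform on a stable set of size $K$. Whenever $x^S\ne0$, the only vertices of $\Gamma(S)$ with positive mass are the members of $S$. Hence $x(\Gamma(S))\le s/K$, and $-p(x)\ge\phi(s/K)=\theta$.

*Step (3): No large stable set.* Let $\alpha(G)\le2^{-11}K$ and $x\in\Delta$. By Lemma 2.3,

$$\Pr\big[x(\Gamma(S))\le\tau\big]\le\Big(\frac{8s+16\,\alpha(G)}K\Big)^{s/2}\le\Big(\frac{24}{2048}\Big)^{s/2}\le9^{-s}.$$

By (2.3) and the concavity of $\operatorname{arsinh}$, we have $\phi(0)\le\cosh^22u$. Therefore

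$$-p(x)\le1+9^{-s}\sinh^22u.$$

Moreover,

$$\sinh2u=4\sinh(u/2)\cosh(u/2)\cosh u\le4e^{3u/2}\sinh(u/2),$$

and (2.5) gives $e^{3u}\le(9/8)^s$. We conclude that

$$-p(x)\le1+16\cdot8^{-s}\sinh^2(u/2)\le1+2\sinh^2(u/2)=\cosh u=\sqrt\theta.\qquad\square$$

### 2.4. The lower bound for sums of squares

We use the *conflict graph* [12] of a list of constraints on Boolean variables. A vertex is a constraint from the list together with a satisfying assignment to its variables. Two vertices are adjacent if they give different values to some variable. The stability number of this graph is the largest number of constraints that can be satisfied simultaneously.

We also use the following theorem. The degree of a function on $\{\pm1\}^v$ means the degree of its multilinear expansion.

**Theorem 2.4** (Grigoriev [13], Schoenebeck [21])**.** *For every integer $D\ge1$ there is $0<\eta\le1$ with the following property. Choose $Dv$ equations $\xi_a\xi_b\xi_c=\sigma$ in variables $\xi\in\{\pm1\}^v$, with independent uniform triples and signs. With probability tending to $1$ as $v\to\infty$, there is a linear functional $\Lambda$ on the functions of degree at most $\eta v$ such that*

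- *$\Lambda(1)=1$;*
- *$\Lambda(h^2)\ge0$ whenever $2\deg h\le\eta v$;*
- *$\Lambda((\xi_a\xi_b\xi_c-\sigma)h)=0$ for every chosen equation, whenever $\deg h+3\le\eta v$.*

**Proof of Theorem 1.2.** Take $D=15\cdot2^{11}$. Divide the $Dv$ equations into $K:=2^{11}v$ groups of 15, and regard each group as one constraint.

A fixed assignment satisfies each group independently with probability $2^{-15}$. So the probability that some assignment satisfies $v$ groups is at most

$$2^v\binom Kv2^{-15v}\le(e/8)^v.$$

For every $v$ above an absolute constant $v_0$, we can therefore fix a system that admits $\Lambda$ and whose conflict graph $G$ satisfies $\alpha(G)\le2^{-11}K$.

Choose $v=\max\{v_0,\lceil90k/\eta\rceil\}$. Then $2^{11}d\le K=O(k)$, and $G$ has at most $2^{45}K$ vertices. Let $p$ and $\theta$ be given by Theorem 1.5, so that

$$R(p)=-p_{\min}\le\sqrt\theta.\tag{2.6}$$

We show that $p^{(r)}_{\min,sos}\le-\theta$.

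For a vertex $i$ of $G$, let $y_i(\xi)\in\{0,1\}$ indicate that $\xi$ extends the assignment of $i$. This function has degree at most 45. For a polynomial $f(x)$ of degree at most $k$, define

$$\Lambda'(f):=\Lambda\big(f(y/K)\big).$$

This functional has two properties.

(a) $\Lambda'\big((1-\sum_ix_i)f\big)=0$ if $\deg f<k$. Indeed, the sum of the $y_i$ over the vertices of one group is the product of the 15 factors $(1+\sigma\xi_a\xi_b\xi_c)/2$. Under $\Lambda$, these factors can be replaced by $1$ one at a time.

(b) $\Lambda'(x^\nu h^2)\ge0$ if $|\nu|+2\deg h\le k$. Indeed, $y^\nu$ takes only the values $0$ and $1$. So $y^\nu h(y/K)^2$ is the square of a function of degree at most $45k\le\eta v/2$.

Suppose that $F_\lambda(x_1^2,\dots,x_n^2)$ is a sum of squares. The squared polynomials are forms of degree $k$. Write each as $\sum_{\nu\in\{0,1\}^n}x^\nu h_\nu(x_1^2,\dots,x_n^2)$, and average over all sign changes of the variables. The cross terms vanish, so $F_\lambda(x)$ is a sum of terms $x^\nu h(x)^2$ of degree $k$. By (a) and (b),

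$$0\le\Lambda'(F_\lambda)=\Lambda'(p)-\lambda.$$

It remains to estimate $\Lambda'(p)$. By (a), we may replace $p$ by the expression (2.4). For every $\xi$, the vertices with $y_i(\xi)=1$ form a stable set. Hence, after substituting $x=y/K$, we have the identity of functions

$$x^S\phi\big(x(\Gamma(S))\big)=x^S\phi(|S|/K),$$

where $|S|\le s$ is the number of distinct members of $S$. The numbers $\Lambda'(x^S)$ are nonnegative by (b), and they sum to $1$ by (a). Thus

$$\Lambda'(p)=-\sum_S\Lambda'(x^S)\,\phi(|S|/K)\le-\phi(s/K)=-\theta.$$

This proves $p^{(r)}_{\min,sos}\le-\theta$. It also shows that $p\ne0$, so $R(p)>0$. By (2.6) and (1.6),

$$p_{\min}-p^{(r)}_{\min,sos}\ge\theta-R(p)\ge(\sqrt\theta-1)R(p)\ge2\sinh^2\Big(\tfrac1{16}\sqrt{d^3/K}\Big)R(p).$$

Since $K=O(k)$, the theorem follows. □

### 2.5. Running times

We need a standard consequence of the PCP theorem with nearly linear size.

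**Proposition 2.5.** *A 3SAT formula with $v$ clauses can be transformed in polynomial time into an integer $K$, with $v\le K=O(v(\log v)^{O(1)})$, and a graph $G$ with $O(K)$ vertices, such that $\alpha(G)=K$ if the formula is satisfiable and $\alpha(G)\le2^{-11}K$ otherwise.*

**Proof.** Dinur's theorem [11] gives a 3SAT formula with $O(v(\log v)^{O(1)})$ clauses that is satisfiable if the original one is. Otherwise, every assignment violates a fraction at least $\beta$ of its clauses, where $\beta>0$ is absolute. By repeating clauses and decreasing $\beta$, we may assume that their number is a perfect square and at least $v$.

Place on the clauses an explicit regular expander of constant degree whose nontrivial normalized eigenvalues have absolute value at most $\beta/2$. A random walk of length $\ell$ stays in a given set of density at most $1-\beta$ with probability at most $(1-\beta/2)^\ell$; see [15, Theorem 3.6]. Choose a constant $\ell$ that makes this at most $2^{-11}$.

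For every walk of length $\ell$, take the conjunction of its clauses as a constraint. Let $K$ be the number of walks and $G$ the conflict graph. □

**Proof of Theorem 1.3.** Given a formula with $v$ clauses, $v$ large, construct $G$ and $K$ by Proposition 2.5. Add vertices adjacent to all others until $G$ has $k$ vertices, where $2500K\le k=O(K)$. This preserves both alternatives for $\alpha(G)$.

Put $d=d(k)$. Then $K\ge2^{11}d$ for large $v$. Theorem 1.5 gives a form $p$ in $k$ variables, whose size and construction time are $2^{O(k^{1-\gamma}\log k)}$.

Let $\varepsilon=\varepsilon(d,k)$. By (1.6),

$$\frac1{(1-\varepsilon)^2}\le\cosh\Big(6\sqrt{d^3/k}\Big)<\cosh\Big(\tfrac18\sqrt{d^3/K}\Big)\le\sqrt\theta.$$

Hence $1+\varepsilon\le1/(1-\varepsilon)<\theta^{1/4}$.

Since $p_{\max}=0$, any $\varepsilon$-approximation $\psi$ satisfies

$$(1-\varepsilon)|p_{\min}|\le-\psi\le(1+\varepsilon)|p_{\min}|.$$

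By (1.7), $-\psi>\theta^{3/4}$ if the formula is satisfiable, and $0\le-\psi<\theta^{3/4}$ otherwise. Comparing $\psi^4$ with $\theta^3$ therefore decides satisfiability. An algorithm as in the statement would do this in total time $O(2^{v^{1-\gamma/2}})$, contrary to Almost-ETH. □

**Proof of Theorem 1.4.** Every monomial of degree $\ell d$ is a product of $\ell$ monomials of degree $d$. Hence

$$|\Delta[k]|\le k\,|\Delta(k)|\le k\min\big\{N^{\lceil k/d\rceil},\,(k+1)^{n-1}\big\}.\tag{2.7}$$

We also have $N\ge2^{\min\{d,n-1\}}$ and $N>d$.

1. Since $\varepsilon(d,k)\le9d^3/(2k)$, it suffices by (1.5) to search $\Delta[k]$ with $k=\lceil5d^3/\varepsilon\rceil$. If $d<n$, then $d\le\log_2L$, and the first bound in (2.7) gives the claim. If $d\ge n$, then $n-1\le\log_2L$, and the second bound gives time $L^{O(\log(L/\varepsilon))}$.

2. Take $k=d\lceil9/\delta^2\rceil$. The factor in (1.4) is at most $e^{\delta d}$, and (2.7) gives the running time.

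3. Put $d(k)=\lceil(ak)^{1/3}\rceil$, where the integer $a$ is large enough that $\varepsilon(d(k),k)\ge\varepsilon$. The forms in the proof of Theorem 1.3 then have $\log L=O(k^{1/3}\log k)$. The supposed algorithm would handle them in time $O(2^{k^{1-\gamma/4}})$, which contradicts Almost-ETH as in that proof.

4. Apply Theorem 1.5 to the graph of Proposition 2.5 with $d=\lceil\sqrt K\rceil$. Choose a rational $\delta$ between $\frac1{40}\sqrt{d/K}$ and $\frac1{20}\sqrt{d/K}$. For large $K$, (1.6) gives $e^{2\delta d}<\sqrt\theta$. As $\|p\|=|p_{\min}|$, the supposed approximation separates the two cases of (1.7). The logarithm of its running time is
$$O\big(d\log K\cdot(K/d)^{1-\gamma/2}\big)=O(K^{1-\gamma/4}\log K),$$
again contrary to Almost-ETH. □

## 3. Concluding remarks

### 3.1. On the sharpness of Theorem 1.1

Theorem 1.2 shows that (1.3) is sharp up to the constant inside $\sinh$. Its proof uses only properties (a) and (b), so it applies to every certificate of the form

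$$p-\lambda=\sum_\nu x^\nu\sigma_\nu+\Big(1-\sum_ix_i\Big)f,$$

where the $\sigma_\nu$ are sums of squares and all terms have degree at most $k$. This includes the hierarchies of Putinar and Schmüdgen type on the simplex.

At $k=d$, the worst relative error is $e^{\Theta(d)}$, to be compared with (1.1). In this special case an exponential upper bound also follows from polarization; see Janson [16].

The bound (1.5) is likewise sharp up to the constant inside $\cosh$, with no complexity assumption. Apply Theorem 1.5 to the edgeless graph on $K=2^{11}k$ vertices. Then $p_{\min}\le-\theta$. A point of $\Delta[k]$ has at most $k$ nonzero coordinates, so Step (3), applied to the subgraph on its support, gives $p_{\Delta[k]}\ge-\sqrt\theta$. The relative error is at least $1-1/\sqrt\theta$.

### 3.2. Fixed degree

Fix $d\ge2$ and $\varepsilon\le10^{-6}$, and put $K=\lfloor d^3/(600\varepsilon)\rfloor$. Then $K\ge2^{11}d$, and (1.6) gives $\sqrt\theta>(1+\varepsilon)/(1-\varepsilon)$. After preprocessing of cost $n^{O(d)}$, one $\varepsilon$-approximation therefore distinguishes graphs on $n$ vertices with $\alpha(G)\ge K$ from those with $\alpha(G)\le2^{-11}K$.

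Exhaustive search solves this graph problem in time $n^{O(K)}$, which is also the order of the grid search. A substantial improvement of the exponent $d^3/\varepsilon$ would thus improve on exhaustive search for approximating stable sets.

### 3.3. Forms over polytopes

If $P$ is the convex hull of points $u_1,\dots,u_n$, Theorem 1.1 applies to $p(\sum_ix_iu_i)$, as in [8, Section 3.4]. Some average of at most $k$ of these points, with repetitions allowed, is therefore an $\varepsilon(d,k)$-approximate minimizer of $p$ over $P$. This does not depend on the dimension or shape of $P$.

### 3.4. Forms over the unit sphere

Substituting $x_i^2$ for $x_i$ turns a form on the simplex into an even form on the unit sphere, and increases the input size only polynomially. So part 3 of Theorem 1.4 holds on the sphere as well. Under Almost-ETH, forms of unrestricted degree admit no $\varepsilon$-approximation there in time $L^{O((\log L)^{2-\gamma})}$, for any fixed $\varepsilon<1$ and $\gamma>0$.

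This is stronger in running time than the bounds obtained from [3,14], but those hold at fixed degree, while our degree grows. We do not settle the fixed-degree question of [8, Section 3.6] under the sole assumption $\mathrm P\ne\mathrm{NP}$.
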